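\documentclass[aps,jcp,amsmath,amssymb,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{A Direct Proof of the Infinite Switching Theorem for Simulated Tempering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Simulated tempering samples more efficiently when its temperature is switched more often. You, Li, Lu and Ge explained this by a large deviation principle with rate $J_0+\nu J_1$, where $\nu$ is the switching frequency, and identified the limit $\nu\to\infty$ with integrated tempering enhanced sampling. Their derivation starts from the Donsker--Varadhan theory. We give a short proof that assumes no theorem on large deviations. We minimize the proposed rate plus a quadratic penalty. The minimizer yields an exponential moment estimate, and this one estimate gives both the upper and the lower bound. The proof works on the whole space, from every starting point, under a confinement condition that is necessary for the statement. We also prove the passage to the limit and the comparison with integrated tempering.
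\end{abstract}

\maketitle

\section{Introduction}

Barriers in the energy landscape make molecular dynamics slow to reach equilibrium. Simulated tempering \cite{MP} helps the system across them by letting the temperature jump, with some attempt frequency $\nu$, between the physical value and higher ones. Integrated tempering enhanced sampling (ITS) \cite{Gao} keeps one temperature and uses a potential whose Boltzmann factor is a mixture over several.

You, Li, Lu and Ge \cite{YLLG} related the two methods. Their result has three parts. The empirical measure of simulated tempering obeys a large deviation principle whose rate $J_0+\nu J_1$ increases with $\nu$. The dynamics has a limit as $\nu\to\infty$. After a reformulation this limit is ITS, which is therefore more efficient than switching at finite frequency. The main difficulty lies in the first part, and our purpose is to simplify its proof.

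The affine form of the rate was discovered for replica exchange by Dupuis, Liu, Plattner and Doll \cite{DLPD}; see \cite{MLLV} for continuous temperatures. The shortest derivation we know is that of Lu and Vanden-Eijnden \cite[Prop.~3 and Sec.~7]{LV}. It quotes the theorem of Donsker and Varadhan \cite{DV} that a reversible process obeys a large deviation principle with its Dirichlet form as the rate, and then evaluates the form. The calculation in \cite{YLLG} also starts from \cite{DV}, and refers for rigor to \cite{DL}, which treats pure jump processes. In each case the quoted theorem contains the difficulty.

That theorem is usually reached in one of two ways. The first \cite{DV,FOT} proves an upper bound with the implicit rate $\sup_u\int(-\cL u/u)\ud\mu$, proves a lower bound by a change of path measure and an ergodic theorem, and identifies the implicit rate by semigroup theory. The second \cite{Gartner,FS} constructs a free energy from the spectrum of the Feynman--Kac semigroup, proves its regularity, and identifies its Legendre transform. On an unbounded space, a further estimate controls excursions to infinity.

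We work with the explicit rate throughout, so there is nothing to identify. The proof needs no convex duality, semigroup theory, Girsanov formula, ergodic theorem or Lyapunov function. Its tools are It\^o's formula, Rellich's theorem, interior elliptic regularity and the maximum principle.

Several ingredients are borrowed. The use of ground states for occupation times goes back to Kac \cite{Kac}, and the quadratic penalty is Moreau's regularization \cite{Moreau}. Deducing the lower bound from an upper bound is the mechanism of G\"artner's proof \cite{Gartner}. Compactification and the Jacobi--Picone identity are also classical. Our contribution is their combination, in particular the proof of Lemma~\ref{lem:main}, which we have not seen elsewhere. For the limit $\nu\to\infty$ we write out the standard perturbed test function argument \cite{Kurtz,EK} and claim no novelty. A general limit theorem for replica exchange appears in \cite{DM}.

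Section~\ref{sec:model} sets up the process. Section~\ref{sec:ldp} states the large deviation principle, which is proved in the Appendix. The limit is taken in Sec.~\ref{sec:limit}, extended in Sec.~\ref{sec:gen} and compared with ITS in Sec.~\ref{sec:its}. Section~\ref{sec:ex} checks the hypothesis on examples, and Sec.~\ref{sec:end} concludes.

\section{Simulated tempering as a switching diffusion}\label{sec:model}

We start with $N=2$ inverse temperatures $\beta_k$, of which $\beta_1$ is the physical one, and weights $n_k>0$. Let $V$ be smooth on $\RR^d$, with $Z_k=\int e^{-\beta_kV}\ud x<\infty$. Set
\begin{equation}
\varrho_k=\frac{n_ke^{-\beta_kV}}{\sum_ln_lZ_l},\qquad
\bar\varrho=\sum_k\varrho_k,\qquad \omega_k=\varrho_k/\bar\varrho .
\end{equation}
The densities $\varrho_k$ define a probability measure $\varrho$ on $S=\RR^d\times\{1,\dots,N\}$. For a function $u$ on $S$ we write $u_k=u(\cdot,k)$ and $\mu(u)=\int u\ud\mu$.

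At temperature index $k$ the configuration obeys
\begin{equation}\label{eq:sde}
\dot x=-a_k\beta_k\nabla V(x)+\sqrt{2a_k}\,\eta ,
\end{equation}
where $\eta$ is white noise. This covers both schemes of \cite{YLLG}: the choice $a_k=\beta_k^{-1}$ \emph{switches the noise}, and $a_k=\beta_1^{-1}$ \emph{switches the force}. At each ring of a Poisson clock of rate $\nu>0$, the index moves to $l\ne k$ with probability $g_{kl}(x)=\min(1,\varrho_l/\varrho_k)$. We put $g_{kk}=0$. The process $z_t=(x_t,k_t)$ has generator $\cL^\nu=D+\nu Q$, where
\begin{equation}\label{eq:gen}
(Du)_k=D_ku_k=\varrho_k^{-1}\nabla\cdot(a_k\varrho_k\nabla u_k),\qquad
(Qu)_k=\sum_lg_{kl}\,(u_l-u_k).
\end{equation}

The proofs apply to any generator of this form, with any $N\ge1$, that has the following two properties.
\begin{itemize}
\item[(P1)] The $\varrho_k$ are smooth and positive, with total mass one. The $a_k$ are smooth functions lying between two positive constants.
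\item[(P2)] The $g_{kl}\ge0$ are locally Lipschitz, $\sum_lg_{kl}\le1$, and $\varrho_kg_{kl}=\varrho_lg_{lk}$. The pairs with $g_{kl}>0$ everywhere form a connected graph on $\{1,\dots,N\}$.
\end{itemize}
Such a process exists for all time. Indeed, the diffusion generated by $\Delta+\nabla\ln q\cdot\nabla$ on $\RR^d$ does not explode when $q$ is smooth, positive and integrable \cite[Ch.~11]{Grig}, and $D_k$ is a bounded time change of it with $q=a_k\varrho_k$.

\section{Large deviations of the empirical measure}\label{sec:ldp}

Fix any starting point $z_0\in S$ and any burn-in time $B\ge0$. The empirical measure
\begin{equation}
\lambda_T=\frac1T\int_B^{B+T}\delta_{z_t}\ud t
\end{equation}
lies in the space $\cP(S)$ of probability measures, which carries the weak topology.

Let $H^1$ be the space of $f\in L^2(\varrho)$ with weak gradient in $L^2(\varrho)$. If $\mu=\theta\varrho\in\cP(S)$ and $\sqrt\theta\in H^1$, define
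\begin{align}
J_0(\mu)&=\sum_k\int a_k\,\bigl|\nabla\sqrt{\theta_k}\bigr|^2\varrho_k\ud x,\\
J_1(\mu)&=\frac12\sum_{k,l}\int g_{kl}\bigl(\sqrt{\theta_k}-\sqrt{\theta_l}\bigr)^2\varrho_k\ud x .
\end{align}
For all other $\mu$ put $J_0=\infty$ and $J_1=0$. Written against $\mu$, the integrands are $a_k|\nabla\theta_k|^2/(4\theta_k^2)$ and $g_{kl}(1-\sqrt{\theta_l/\theta_k})^2$, as in \cite{YLLG}. We assume:
\begin{itemize}
\item[(H)] For every $c<\infty$, the family of measures $\{J_0\le c\}$ is tight.
\end{itemize}

\begin{theorem}\label{thm:ldp}
Under (H), for every $\nu>0$, the measures $\lambda_T$ satisfy the large deviation principle on $\cP(S)$ with rate
\begin{equation}
I^\nu=J_0+\nu J_1 .
\end{equation}
In particular, the rate is pointwise nondecreasing in $\nu$.
\end{theorem}

Condition (H) is left implicit in \cite{YLLG}, and it costs no generality. The large deviation principle, as defined there and in our Appendix, requires the sets $\{I^\nu\le c\}$ to be compact. By (P2),
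\[
J_1\le\frac12\sum_{k,l}\int g_{kl}(\theta_k+\theta_l)\varrho_k\ud x\le1,
\]
so $\{J_0\le c\}\subset\{I^\nu\le c+\nu\}$. Thus the conclusion of the theorem implies (H).

The idea of the proof is as follows. If $h$ is a positive smooth function and $G=-\cL^\nu h/h$, then It\^o's formula controls $\EE e^{T\lambda_T(G)}$. To bound the probability that $\lambda_T$ is near $\mu$, we want $\mu(G)$ to be almost $I^\nu(\mu)$. The formal choice $h=\sqrt\theta$ fails because $\mu$ may be rough or singular. We instead let $\sigma=h^2\varrho$ minimize $I^\nu(\sigma)$ plus a quadratic penalty for missing finitely many averages of $\mu$. The Euler--Lagrange equation makes $h$ regular and positive, and it shows that $\mu(G)$ is at least the minimum value.

\section{The limit of infinitely fast switching}\label{sec:limit}

With $x$ frozen, the index has equilibrium distribution $\omega(x)$. Averaging \eqref{eq:gen} against it gives
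\begin{equation}\label{eq:avg}
\bar\cL=\sum_k\omega_kD_k=\bar\varrho^{-1}\nabla\cdot(\bar a\bar\varrho\,\nabla),
\qquad \bar a=\sum_k\omega_ka_k .
\end{equation}
For the dynamics \eqref{eq:sde}, this is the generator of
\begin{equation}\label{eq:limit}
\dot x=-\Bigl(\sum_k\omega_k(x)a_k\beta_k\Bigr)\nabla V(x)+\sqrt{2\bar a(x)}\,\eta .
\end{equation}
It has the form \eqref{eq:gen} with $N=1$, so it does not explode.

\begin{theorem}\label{thm:limit}
As $\nu\to\infty$, the path $(x_t)$ converges in law in $C([0,\infty);\RR^d)$ to the diffusion $(\bar x_t)$ with generator $\bar\cL$ and the same initial position.
\end{theorem}

\begin{proof}
First multiply every drift by one smooth, compactly supported cutoff equal to $1$ on $\{|x|\le R\}$. Leave $Q$ unchanged, and keep the notation $D_k$ and $\bar\cL=\sum_k\omega_kD_k$. Drift and noise are now bounded uniformly in $\nu$, so the laws of the paths are tight by Kolmogorov's criterion.

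Let $\Pi(x)$ be the matrix whose rows all equal $\omega(x)$. By (P2), $\Pi Q=0$ and the kernel of $Q(x)$ consists of the constant vectors. If $(Q-\Pi)u=r$ and $\Pi r=0$, applying $\Pi$ gives $\Pi u=0$, and hence $Qu=r$. The case $r=0$ shows that $Q-\Pi$ is invertible.

Given $\psi\in C_c^\infty(\RR^d)$, take $r_k=\bar\cL\psi-D_k\psi$, so that $\Pi r=0$. Then $u=(Q-\Pi)^{-1}r$ is continuous, has compact support, and solves $Qu=r$. Choose $u^\nu\in C_c^\infty(S)$ converging uniformly to $u$, slowly enough that $\|Du^\nu\|_\infty/\nu\to0$. Uniformly on $S$,
\[
\psi+u^\nu/\nu\to\psi,\qquad
\cL^\nu(\psi+u^\nu/\nu)=D\psi+Qu^\nu+Du^\nu/\nu\to\bar\cL\psi .
\]
By It\^o's formula, $\psi(x_t)-\int_0^t\bar\cL\psi(x_s)\ud s$ therefore differs from a martingale by a uniformly small error on bounded time intervals. It is a bounded continuous function of the path, so it is a martingale under every limit law. This martingale problem has a unique solution, because the corresponding stochastic equation has bounded, locally Lipschitz coefficients \cite[Sec.~5.3]{EK}. Convergence follows.

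The cutoff changes nothing before the path reaches $|x|=R$. By the portmanteau theorem for the cut-off processes,
\[
\limsup_{\nu\to\infty}\PP\Bigl(\max_{s\le t}|x_s|\ge R\Bigr)\le\PP\Bigl(\max_{s\le t}|\bar x_s|\ge R\Bigr).
\]
The right side tends to zero as $R\to\infty$, which removes the cutoff.
\end{proof}

\section{Generalizations}\label{sec:gen}

With $N$ temperatures, propose the move $k\to l$ with probability $p_{kl}$ and use the Metropolis--Hastings rule $g_{kl}=\min(p_{kl},\,p_{lk}\varrho_l/\varrho_k)$. Property (P2) holds whenever the pairs with $p_{kl}p_{lk}>0$ form a connected graph, for example for moves between neighboring temperatures. All our theorems then apply as written.

Theorem~\ref{thm:limit} also extends to the underdamped dynamics with mass $m$ and friction $\gamma$,
\begin{equation}
\dot x=p/m,\qquad
\dot p=-\beta_1^{-1}\beta_k\nabla V(x)-\gamma p+\sqrt{2\gamma m\beta_1^{-1}}\,\eta ,
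\end{equation}
when $V$ is bounded below. In the limit, $\beta_k$ is replaced by $\sum_k\omega_k(x)\beta_k$. The proof did not use ellipticity or reversibility of $D_k$, so it applies with $(x,p)$ in place of $x$ once explosion is excluded. Each equation involved is a Langevin equation whose potential, either $\beta_kV/\beta_1$ or \eqref{eq:veff} below, is bounded below. For each, the total energy plus $|x|^2$ plus a suitable constant is a positive function that tends to infinity, and the generator applied to it is at most a constant multiple of it. This excludes explosion.

\section{Relation to integrated tempering}\label{sec:its}

ITS runs the dynamics at the physical temperature in the potential
\begin{equation}\label{eq:veff}
V_{\rm eff}=-\beta_1^{-1}\ln\sum_kn_ke^{-\beta_kV}=-\beta_1^{-1}\ln\bar\varrho+\text{const}.
\end{equation}
Its overdamped generator is $\beta_1^{-1}\bar\varrho^{-1}\nabla\cdot(\bar\varrho\,\nabla)$, which is \eqref{eq:avg} with $\bar a=\beta_1^{-1}$. So the limit of force switching is exactly ITS. The limit of noise switching becomes ITS when its mobility $\beta_1\bar a$ is replaced by $1$, which is the reformulation made in \cite{YLLG}.

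To compare efficiencies on the same space $S$, we use the reweighted empirical measure of the limit,
\[
\lambda_T^\infty=\frac1T\int_B^{B+T}\sum_k\omega_k(\bar x_t)\,\delta_{(\bar x_t,k)}\ud t .
\]

\begin{theorem}\label{thm:its}
Under (H), the measures $\lambda^\infty_T$ satisfy the large deviation principle with rate $I^\infty=\sup_\nu I^\nu$. In particular, the rate of ITS is at least that of force switching at every finite frequency.
\end{theorem}

\begin{proof}
For $\pi\in\cP(\RR^d)$ let $(\iota\pi)(\mathrm dx,k)=\omega_k(x)\pi(\mathrm dx)$. The map $\iota$ is continuous and injective, and it sends the empirical measure of $\bar x$ to $\lambda_T^\infty$. It also sends $\theta\bar\varrho$ to $\theta\varrho$, where $\theta=\theta(x)$. Hence the functional $J_0$ of the one-component generator \eqref{eq:avg} is $\pi\mapsto J_0(\iota\pi)$, and it inherits (H).

Apply Theorem~\ref{thm:ldp} with $N=1$ to preimages under $\iota$. This gives the principle for $\lambda_T^\infty$, with rate $J_0$ on the range of $\iota$ and $\infty$ elsewhere. That rate equals $\sup_\nu(J_0+\nu J_1)$. Indeed, if $J_0(\mu)<\infty$, then by (P2) we have $J_1(\mu)=0$ exactly when $\theta_k$ does not depend on $k$.
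\end{proof}

The comparison with ITS must be made with force switching, which is also the scheme simulated in \cite{YLLG}. Noise switching with hotter auxiliary temperatures has $\bar a>\beta_1^{-1}$, so its rate can exceed that of ITS on the range of $\iota$. Theorem~\ref{thm:its} compares that scheme with its own limit \eqref{eq:limit}.

\section{Examples}\label{sec:ex}

Condition (H) holds if, for some $\alpha<\min_k\beta_k$,
\begin{equation}\label{eq:conf}
\Psi:=\alpha|\nabla V|^2-\Delta V\to\infty\quad\text{as }|x|\to\infty .
\end{equation}
To see this, take $f\in C_c^\infty(\RR^d)$, expand $\int|\nabla f-(\beta_k-\alpha)f\nabla V|^2\varrho_k\ud x\ge0$ and integrate the cross term by parts. The result is
\[
(\beta_k-\alpha)\int\Psi f^2\varrho_k\ud x\le\int|\nabla f|^2\varrho_k\ud x .
\]
It extends to $H^1$ by density and Fatou's lemma. So $\mu(\Psi)$ is bounded on $\{J_0\le c\}$, which gives tightness.

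The test potential $(1-x_0^2)^2-x_0/4+\frac12\sum_{j\ge1}\lambda_jx_j^2$ of \cite{YLLG}, with $\lambda_j>0$, satisfies \eqref{eq:conf}. For a smooth potential in a periodic box, (H) is automatic and the same proofs apply. For $V=\sqrt{1+|x|^2}$, the translates of a smooth bump have bounded $J_0$, so (H) fails and the level sets of $I^\nu$ are not compact.

\section{Conclusion}\label{sec:end}

One penalized minimization yields both large deviation bounds for simulated tempering, directly with the rate $J_0+\nu J_1$. The same theorem with a single component gives the rate of the infinite switching limit, which dominates the rate at every finite frequency. When the force is switched, that limit is ITS.

\appendix

\section{Proof of the large deviation principle}

Fix $\nu>0$ and write $I=I^\nu$ and $\cL=\cL^\nu$. Theorem~\ref{thm:ldp} asserts that the sets $\{I\le c\}$ are compact and that, for closed $F$ and open $O$,
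\begin{equation}\label{eq:ldp}
\limsup_{T\to\infty}\frac1T\ln\PP(\lambda_T\in F)\le-\inf_FI,\qquad
\liminf_{T\to\infty}\frac1T\ln\PP(\lambda_T\in O)\ge-\inf_OI .
\end{equation}

We use two textbook facts about the scalar elliptic operators $D_k$ \cite[Chs.~3, 6, 8, 9]{GT}.
\begin{itemize}
\item \emph{Interior regularity.} Let $w\in H^1_{\rm loc}$ solve $D_kw=r$ weakly. If $r\in L^p_{\rm loc}$ with $2\le p<\infty$, then $w\in W^{2,p}_{\rm loc}$. If $r$ is locally H\"older continuous, then $w\in C^2$.
\item \emph{Strong maximum principle.} If $0\le w\in C^2(\RR^d)$ and $D_kw\le Mw$ for a constant $M\ge0$, then $w>0$ everywhere or $w\equiv0$.
\end{itemize}

\subsection{Energy and compactness}

Define
\[
\cE(f,v)=\sum_k\int a_k\nabla f_k\cdot\nabla v_k\,\varrho_k\ud x
+\frac\nu2\sum_{k,l}\int g_{kl}(f_k-f_l)(v_k-v_l)\,\varrho_k\ud x,
\]
and write $\cE(f)=\cE(f,f)$. Integration by parts and (P2) give $\cE(f,v)=-\int v\,\cL f\ud\varrho$ for $f\in C^2$ and $v\in C_c^1$. The form is continuous on $H^1$, in which $C_c^\infty$ is dense by cutoff and mollification. Call $f\in H^1$ \emph{normalized} if $\int f^2\ud\varrho=1$. In that case $I(f^2\varrho)=\cE(|f|)\le\cE(f)$.

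A normalized sequence $f_n$ with bounded energy has a subsequence converging weakly in $H^1$ to some $f$. The convergence is strong in $L^2$ on balls by Rellich's theorem, and hence in $L^2(\varrho)$ by (H). Along this subsequence,
\begin{equation}\label{eq:compact}
f_n\to f\ \text{ in }L^2(\varrho),\qquad \cE(f)\le\liminf_n\cE(f_n).
\end{equation}
In particular, the sets $\{I\le c\}$ are compact.

Let $\hat S$ be the one-point compactification of $S$, and put $I=\infty$ on measures that charge the added point. The space $\cP(\hat S)$ is compact, and its topology is generated by the averages of functions in $C_c^\infty(S)$. It contains $\cP(S)$ as a topological subspace, and both $\lambda_T$ and $\{I<\infty\}$ lie in that subspace. It therefore suffices to prove \eqref{eq:ldp} in $\cP(\hat S)$.

\subsection{The exponential estimate}

\begin{lemma}\label{lem:main}
Let $\mu\in\cP(\hat S)$ and let $c<I(\mu)$ be real. There is $\Phi\in C(\hat S)$ such that
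\[
\mu(\Phi)>c\qquad\text{and}\qquad\sup_{T>0}\EE\,e^{T\lambda_T(\Phi)}<\infty .
\]
\end{lemma}

\begin{proof}
\emph{Penalize.} The closed set $\{I\le c\}$ misses a neighborhood of $\mu$. So there is a finite vector $\varphi$ of functions in $C_c^\infty(S)$ such that $|\mu(\varphi)-\sigma(\varphi)|$ is bounded away from zero for $\sigma$ in that set. After multiplying $\varphi$ by a large constant, we have
\begin{equation}\label{eq:pen}
I(\sigma)+|\mu(\varphi)-\sigma(\varphi)|^2>c\qquad\text{for all }\sigma\in\cP(\hat S).
\end{equation}
By \eqref{eq:compact}, the functional $\cE(f)+|\mu(\varphi)-\int\varphi f^2\ud\varrho|^2$ has a minimizer $h$ among normalized $f$. Replacing $h$ by $|h|$, we may take $h\ge0$. Put $\sigma=h^2\varrho$ and $\xi=\mu(\varphi)-\sigma(\varphi)$. With a Lagrange multiplier $\kappa$, the Euler--Lagrange equation is
\begin{equation}\label{eq:EL}
\cE(h,v)=\int Ghv\ud\varrho\quad\text{for all }v\in H^1,\qquad G=\kappa+2\xi\cdot\varphi .
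\end{equation}
Taking $v=h$ gives $\sigma(G)=I(\sigma)$. Hence, by \eqref{eq:pen},
\begin{equation}\label{eq:key}
\mu(G)=\sigma(G)+2|\xi|^2=I(\sigma)+2|\xi|^2>c .
\end{equation}

\emph{The minimizer is regular and positive.} Equation \eqref{eq:EL} says that $D_kh_k=-G_kh_k-\nu(Qh)_k$ weakly. The right side is linear in $h$ with locally Lipschitz coefficients. Alternating interior regularity with the Sobolev embedding finitely many times shows that $h$ is locally H\"older continuous, and then that $h\in C^2$.

Since $D_kh_k\le(\|G\|_\infty+\nu)h_k$, each $h_k$ is positive or identically zero. If $h_k\equiv0$, its equation gives $\sum_lg_{kl}h_l=0$, so the neighboring components vanish too. By connectedness $h\equiv0$, which is impossible. Thus $h>0$.

Let $h_*>0$ be the minimum of $h$ on a nonempty compact set $K\supset\operatorname{supp}\varphi$. We claim that $h\ge h_*$ wherever $G>0$. If $\kappa\le0$, this holds because $\{G>0\}\subset K$. If $\kappa>0$, use $v=(h_*-h)_+\in H^1$ in \eqref{eq:EL}. This function vanishes on $K$ and is a nonincreasing function of $h$. So $\kappa\int hv\ud\varrho=\cE(h,v)\le0$, which forces $v=0$.

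\emph{Apply It\^o's formula.} By \eqref{eq:key}, we can choose $\delta>0$ so that $\Phi=G-\delta$ satisfies $\mu(\Phi)>c$. Choose $\epsilon>0$ with $\epsilon\|G\|_\infty\le\delta h_*$. Then $\cL h=-Gh$ and the claim give
\[
(\cL+\Phi)(h+\epsilon)=\epsilon\Phi-\delta h\le0 .
\]
So $(h(z_t)+\epsilon)\exp\int_0^t\Phi(z_s)\ud s$ is a positive local supermartingale, and hence a supermartingale. At $t=B+T$ this yields
\[
\EE\,e^{T\lambda_T(\Phi)}\le e^{B\|\Phi\|_\infty}\,\frac{h(z_0)+\epsilon}{\epsilon}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cover}
Let $F\subset\cP(\hat S)$ be closed and let $W\in C(\hat S)$. If $\mu(W)<I(\mu)$ for every $\mu\in F$, then
\[
\EE\bigl[e^{T\lambda_T(W)};\,\lambda_T\in F\bigr]\to0\qquad\text{as }T\to\infty .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:main} to each $\mu\in F$ with $c=\mu(W)$. The resulting open sets $\{\sigma:\sigma(\Phi-W)>0\}$ cover $F$. By compactness there are finitely many $\Phi_j$ and a $\delta>0$ with $\max_j\sigma(\Phi_j-W)\ge\delta$ for all $\sigma\in F$. The expectation is then at most $e^{-\delta T}\sum_j\EE e^{T\lambda_T(\Phi_j)}$, which tends to zero.
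\end{proof}

\subsection{The two bounds}

\emph{Upper bound.} In Lemma~\ref{lem:cover}, take $W$ to be any constant $c<\inf_FI$. Then $e^{cT}\PP(\lambda_T\in F)\to0$, which gives the first half of \eqref{eq:ldp}.

\emph{Lower bound.} Let $h$ be smooth, positive, normalized, and equal to one constant outside a compact subset of $S$. Every nonnegative normalized function is an $H^1$ limit of such $h$: cut off, mollify, add a small constant and normalize. Both $h^2\varrho$ and $\cE(h)$ converge along this approximation. Since $O$ is open, it suffices to prove the lower bound $-I(\sigma)$ for each $\sigma=h^2\varrho\in O$ of this kind.

Let $W=-\cL h/h$, a continuous function with compact support. For $u\in C_c^\infty(S)$ we have $\int Wh^2u^2\ud\varrho=\cE(h,hu^2)$. Expanding the products gives the Jacobi--Picone identity
\[
\cE(hu)-\int Wh^2u^2\ud\varrho
=\sum_k\int a_kh_k^2|\nabla u_k|^2\varrho_k\ud x
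+\frac\nu2\sum_{k,l}\int g_{kl}h_kh_l(u_k-u_l)^2\varrho_k\ud x .
\]
By continuity it holds for all $u\in H^1$. If $\mu=\theta\varrho$ has $I(\mu)<\infty$, the choice $u=\sqrt\theta/h$ makes the left side $I(\mu)-\mu(W)$. By (P2), the right side vanishes exactly when $u$ is constant. Therefore
\[
\sigma(W)=I(\sigma),\qquad \mu(W)<I(\mu)\quad\text{for every }\mu\ne\sigma .
\]
For $\epsilon>0$, the open set $O'=\{\mu\in O:\mu(W)<I(\sigma)+\epsilon\}$ thus contains $\sigma$, and Lemma~\ref{lem:cover} applies to its complement.

By It\^o's formula, $h(z_t)\exp\int_0^tW(z_s)\ud s$ is a local martingale. It is bounded on bounded time intervals, so its mean is $h(z_0)$. Consequently
\[
e^{-B\|W\|_\infty}\frac{\min h}{\max h}
\le\EE\,e^{T\lambda_T(W)}
\le e^{T(I(\sigma)+\epsilon)}\,\PP(\lambda_T\in O')+o(1).
\]
The left side is a positive constant, so $\liminf_{T\to\infty}T^{-1}\ln\PP(\lambda_T\in O)\ge-I(\sigma)-\epsilon$. Letting $\epsilon\to0$ completes the proof of Theorem~\ref{thm:ldp}.\qed

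\end{document}
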